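# A short proof of the $L_1$ asymptotics of the James–Stein density estimate in high and ultra high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** This article gives a short proof of the main theorem of DasGupta and Lahiri (2012). The theorem describes the $L_1$ error of the James–Stein plug-in estimate of a $N_p(\theta,I)$ density, based on $n$ observations, when $p\to\infty$ with $n$.

Section 2 splits the James–Stein error into two perpendicular components. One second moment calculation then gives two limit laws, which cover all six cases of the theorem. The companion theorem on maximum likelihood follows from the mean value theorem.

One case of each original theorem needs an extra hypothesis, respectively $\|\theta\|\to0$ and $p=o(n^{4/5})$. We prove that each hypothesis is necessary and sufficient, and we find the behavior without it. Section 3 gives examples.

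**Keywords and phrases:** density estimation, $L_1$ error, James–Stein estimator, regularization, sparsity.

**Contents.** 1. Introduction. 2. Increasing dimensions (2.1 Preview of the results; 2.2 The theorems). 3. Examples. References.

## 1. Introduction

When a Gaussian model has as many unknown means as observations, the density fitted by maximum likelihood stays away from the true density. Shrinkage can repair this if the mean vector is small. DasGupta and Lahiri (2012), henceforth DL, quantified both facts for the $L_1$ error. Their Theorem 4.1 treats maximum likelihood. Their Theorem 4.2, the principal result, treats the James–Stein estimate in six configurations of dimension and sparsity.

DL expand the squared error as a difference of two terms, their (4.4). These terms nearly cancel when the mean is small, so they are recombined into a ratio of two four-term sums, their (4.6). The dominant terms are then identified separately in each configuration. Two of the six derivations are printed, and we know of no other proof of the whole theorem.

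The purpose of this article is to remove that case analysis. We resolve the error along the sample mean and perpendicular to it. This writes the squared error as a sum of two nonnegative terms, so nothing can cancel. After multiplication by $n$, one term is equivalent to an explicit deterministic sequence, and the other is bounded in probability *whatever the mean may be*. The only remaining question is whether the deterministic sequence diverges.

The geometry is classical. It goes back to Stein (1956, 1962); see also Brandwein and Strawderman (1990). The closest version is in Brown and Zhao (2012, Sections 4 and 6). They use the same coordinates as we do, and motivate shrinkage heuristically by dropping a perpendicular from the mean to the line through a typical observation. We drop it to the line through the actual observation. The resulting identity, Lemma 2, is algebraically equivalent to DL's (4.6) after a square is completed. The simplification comes from this form of the identity and from the uniform bound that it makes visible.

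For the high dimensional theory of Stein estimation under quadratic loss, see Beran (1995, 2010). Mukherjee and Johnstone (2012, Lemma 2.1) bound the variance of the James–Stein loss, at unit noise level, by $O(p)$. That scale is too coarse for the sparsest cases considered here. We use none of these results. The only limit theorems we need are the law of large numbers, the central limit theorem and Slutsky's theorem.

Section 2 proves both theorems, correcting DL's parts 4.1(b)(iii) and 4.2(d)(i). Section 3 shows by example that these two parts are false as printed. DL's separate results for fixed dimension are not treated.

## 2. Increasing dimensions

Let $X_1,\dots,X_n$ be iid $N_p(\theta,I)$, with density $f(x|\theta)$. Both $p$ and $\theta$ may depend on $n$. As in Section 4 of DL, **we assume throughout that $p\to\infty$ as $n\to\infty$**. For an estimate $\hat\theta$, put
$$\rho_n=\int_{\mathbb R^p}|f(x|\hat\theta)-f(x|\theta)|\,dx .$$
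We consider the maximum likelihood estimate $\overline X$ and DL's version of the James and Stein (1961) estimate,
$$\hat\theta_{JS}=\Big(1-\frac{p}{n\|\overline X\|^2}\Big)\overline X .$$

Write
$$\mu=\sqrt n\,\theta,\qquad \lambda=\|\mu\|^2=n\theta'\theta,\qquad Y=\sqrt n\,\overline X=\mu+Z,$$
so that $Z\sim N_p(0,I)$. Let $W$ be a standard normal variable, with distribution function $\Phi$ and density $\phi$. The central limit theorem gives
$$(\|Z\|^2-p)/\sqrt p\ \Rightarrow\ \sqrt2\,W. \tag{2.1}$$

Finally, let $\kappa=\sqrt{2/\pi}$ and
$$g(t)=4\Phi(t/2)-2=\kappa\int_0^t e^{-s^2/8}\,ds,\qquad t\ge0 .$$
The function $g$ increases from $0$ to $2$, while $g(t)/t$ decreases strictly from the limit $\kappa$ at $0$. These two monotonicity properties give
$$g(st)/g(t)\ \text{ lies between $1$ and $s$, for all } s,t>0. \tag{2.2}$$

### 2.1. Preview of the results

(a) For either estimate, $\rho_n=g(\|\hat\theta-\theta\|)$.

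(b) For maximum likelihood, $\rho_n=g(\sqrt{p/n})+O_P(n^{-1/2})$.

(c) For the regularized estimate, the relevant quantities are
$$m=\frac{p\lambda}{p+\lambda},\qquad r=\sqrt{m/n}.$$
Here $m$ is the familiar quadratic risk of the best nonrandom multiple of $Y$ as an estimate of $\mu$. If $\lambda\to\infty$, then $\rho_n$ is equivalent in probability to $g(r)$. If $\lambda$ has a finite limit, then $\sqrt n\,\rho_n$ has a nondegenerate limit law. Neither statement restricts how fast $p$ grows.

### 2.2. The theorems

We begin with the distance formula, which is also DL's Lemma 1. We prove it by the standard argument of Scheffé (1947), which needs no integration.

**Lemma 1.** *For any estimate $\hat\theta$, $\rho_n=g(\|\hat\theta-\theta\|)$.*

*Proof.* Fix $\eta\ne\theta$, and put $d=\|\eta-\theta\|$ and $e=(\eta-\theta)/d$. We have $f(x|\theta)>f(x|\eta)$ exactly on the half-space $H=\{x:e'(x-\theta)<d/2\}$. Both densities integrate to one, so their $L_1$ distance is
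$$2[P_\theta(H)-P_\eta(H)]=2[\Phi(d/2)-\Phi(-d/2)]=g(d).\qquad\square$$

In the two theorems below, the lettered parts follow DL's lettering. The first theorem is not used in proving the second.

**Theorem 2.1 (Maximum Likelihood).** *Let $\hat\theta=\overline X$, $p\to\infty$ and $t=\sqrt{p/n}$. For every sequence of means,*
$$A_n:=\sqrt n\,[\rho_n-g(t)]=O_P(1).$$
*If $t\to c\in[0,\infty)$, then $A_n\Rightarrow\sqrt2\,\phi(c/2)W$. In particular:*

*(a) If $p=o(n)$, then $\sqrt{n/p}\,\rho_n\xrightarrow{P}\kappa$.*

*(b) Put $T_n=\sqrt p\,[\sqrt{n/p}\,\rho_n-\kappa]$ and $\beta=\kappa/24=1/(12\sqrt{2\pi})$.*

- *(i) If $p=o(n^{2/3})$, then $T_n\Rightarrow N(0,1/\pi)$.*
- *(ii) If $p/n^{2/3}\to1$, then $T_n\Rightarrow N(-\beta,1/\pi)$.*
- *(iii) $T_n+\beta p^{3/2}/n\Rightarrow N(0,1/\pi)$ if and only if $p=o(n^{4/5})$.*

*(c) If $p/n\not\to0$, then $\rho_n$ does not tend to zero in probability.*

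*(d) If $p=c^2n$, then $\sqrt n\,[\rho_n-g(c)]\Rightarrow\sqrt2\,\phi(c/2)W$.*

*(e) If $p/n\to\infty$, then $\rho_n\xrightarrow{P}2$.*

*Proof.* By (2.1),
$$D:=\|Z\|-\sqrt p=\frac{\|Z\|^2-p}{\|Z\|+\sqrt p}\ \Rightarrow\ \frac W{\sqrt2}.$$
Lemma 1 gives $\rho_n=g(t+D/\sqrt n)$. By the mean value theorem, $A_n=2\phi(\xi/2)D$ for some $\xi$ with $|\xi-t|\le|D|/\sqrt n$. This proves both assertions about $A_n$, and hence (c), (d) and (e). Part (a) follows from $\rho_n/t=g(t)/t+A_n/\sqrt p$.

For (b), write $g(t)=\kappa t-\beta t^3+h(t)$, where
$$h(t)=\kappa\int_0^t\big(e^{-s^2/8}-1+s^2/8\big)\,ds .$$
The function $h$ is positive and increasing for $t>0$, and $h(t)\sim\kappa t^5/640$ as $t\to0$. We have the exact relation
$$T_n+\beta p^{3/2}/n=A_n+\sqrt n\,h(t). \tag{2.3}$$
When $t\to0$, we have $A_n\Rightarrow N(0,1/\pi)$ and $\sqrt n\,h(t)\sim\kappa p^{5/2}/(640n^2)$. This gives (i), (ii) and the sufficiency in (iii).

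Conversely, suppose that (2.3) has the limit law $N(0,1/\pi)$. Since $A_n=O_P(1)$, the sequence $\sqrt n\,h(t)$ is bounded, so $t\to0$. Then $A_n$ has that same limit law. The deterministic shift $\sqrt n\,h(t)$ must therefore tend to zero, which means $p=o(n^{4/5})$. $\square$

We turn to the regularized estimate. Rotate the coordinates so that $\mu=(\sqrt\lambda,0,\dots,0)'$. This changes neither the law of $Z$ nor the size of the error. Put
$$V=Z_2^2+\dots+Z_p^2,\qquad S=Y'Z-p=(\|Z\|^2-p)+\sqrt\lambda\,Z_1 .$$

**Lemma 2.** *Almost surely,*
$$L:=n\|\hat\theta_{JS}-\theta\|^2=\frac{\lambda V+S^2}{\|Y\|^2}.$$

*Proof.* Let $u=Y/\|Y\|$. The scaled error is
$$\Big(1-\frac p{\|Y\|^2}\Big)Y-\mu=Z-\frac{p}{\|Y\|}\,u .$$
From the right side, its component along $u$ is $S/\|Y\|$. From the left side, its component perpendicular to $u$ is that of $-\mu$. This has squared length $\lambda(1-u_1^2)=\lambda V/\|Y\|^2$, because $Y_j=Z_j$ for $j\ge2$. Now apply Pythagoras' theorem. $\square$

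**Theorem 2.2 (The Regularized Estimate).** *Let $\hat\theta=\hat\theta_{JS}$, and let $p\to\infty$ at any rate.*

*(I) If $\lambda\to\infty$, then $\rho_n/g(r)\xrightarrow{P}1$.*

*(II) If $\lambda\to b^2$ with $0\le b<\infty$, then $\sqrt n\,\rho_n\Rightarrow\kappa\sqrt{b^2+2W^2}$.*

*In particular:*

*(a) If $p=o(n)$ and $\lambda/p\to\infty$, then $\sqrt{n/p}\,\rho_n\xrightarrow{P}\kappa$.*

*(b) If $p=o(n)$ and $\lambda/p\to a^2$ with $0<a<\infty$, then $\sqrt{n/p}\,\rho_n\xrightarrow{P}\kappa a/\sqrt{1+a^2}$.*

*(c) If $p=n$ and $\|\theta\|\to c\in(0,\infty)$, then $\rho_n\xrightarrow{P}4\Phi\big(\tfrac{c}{2\sqrt{1+c^2}}\big)-2$.*

*(d) Suppose that $\lambda/p\to0$.*

- *(i) If $\lambda\to\infty$, then $\rho_n/g(\|\theta\|)\xrightarrow{P}1$. In this case $\rho_n/\|\theta\|\xrightarrow{P}\kappa$ if and only if $\|\theta\|\to0$.*
- *(ii) If $\lambda\to b^2\in(0,\infty)$, then $\sqrt n\,\rho_n\Rightarrow\sqrt{(2/\pi)(b^2+2W^2)}$.*
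- *(iii) If $\lambda\to0$, then $\sqrt n\,\rho_n\Rightarrow2|W|/\sqrt\pi$.*

*Proof.* We have $V/p\xrightarrow{P}1$. Also $\|Y\|^2/(p+\lambda)\xrightarrow{P}1$ by Chebyshev's inequality, since $\|Y\|^2$ has mean $p+\lambda$ and variance $2p+4\lambda$. Both terms in Lemma 2 are nonnegative, so for every sequence of means,
$$L=(1+o_P(1))\Big(m+\frac{S^2}{p+\lambda}\Big). \tag{2.4}$$
The two summands of $S$ are centered and uncorrelated. Hence
$$E\,\frac{S^2}{p+\lambda}=\frac{2p+\lambda}{p+\lambda}\le2. \tag{2.5}$$

If $\lambda\to\infty$, then $m\ge\frac12\min(p,\lambda)\to\infty$, and (2.4) and (2.5) give $L/m\xrightarrow{P}1$. By Lemma 1, $\rho_n=g(r\sqrt{L/m})$. So (I) follows from (2.2).

If $\lambda\to b^2$, then $m\to b^2$, and $S/\sqrt{p+\lambda}\Rightarrow\sqrt2\,W$ by (2.1). Thus $L\Rightarrow b^2+2W^2$. Since $g(t)/t\to\kappa$ at zero, $\sqrt n\,\rho_n=\sqrt n\,g(\sqrt{L/n})=(\kappa+o_P(1))\sqrt L$. This proves (II).

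The lettered parts are substitutions. Parts (d)(ii) and (d)(iii) are (II). In the other four parts $\lambda\to\infty$, so (I) applies, with
$$r^2=\frac pn\cdot\frac{\lambda}{p+\lambda}=\|\theta\|^2\cdot\frac{p}{p+\lambda}.$$
In (a) and (b), $r\to0$, so $g(r)\sim\kappa r$, and $r\sqrt{n/p}$ tends to $1$ and to $a/\sqrt{1+a^2}$ respectively. In (c), $r\to c/\sqrt{1+c^2}$. In (d)(i), $r/\|\theta\|\to1$, so $g(r)/g(\|\theta\|)\to1$ by (2.2). Finally, $g(\|\theta\|)/\|\theta\|\to\kappa$ if and only if $\|\theta\|\to0$, since $g(t)/t$ is strictly decreasing. $\square$

**Remarks.** DL state 4.2(d)(i) without the condition $\|\theta\|\to0$, although their preview suggests that they had it in mind. The condition is automatic when $p=O(n)$. They state 4.1(b)(iii) under the sole assumption $p/n^{2/3}\to\infty$. Every other part of their two theorems is proved above as printed.

If the shrinkage constant $p$ is replaced by $p-2$, Lemma 2 holds with $S+2$ in place of $S$. Theorem 2.2 is therefore also true for the original James–Stein estimate.

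## 3. Examples

**Example 1 (A Mean of Unit Length).** Take $p=n^2$ and $\|\theta\|=1$. Then $\lambda=n\to\infty$ and $\lambda/p\to0$, so the printed hypotheses of DL's 4.2(d)(i) hold. The printed limit of $\rho_n$ is $\kappa\approx0.798$. By Theorem 2.2, the true limit is $g(1)\approx0.766$.

**Example 2 (The Exponent $4/5$).** For maximum likelihood with $p=\lfloor n^{4/5}\rfloor$, relation (2.3) gives
$$T_n+\beta p^{3/2}/n\Rightarrow N(\kappa/640,\,1/\pi).$$
With $p=\lfloor n^{9/10}\rfloor$, the same quantity tends to infinity in probability. Both sequences satisfy the printed hypothesis of DL's 4.1(b)(iii), and both have $p=o(n)$.

**Example 3 (Arbitrary Sequences of Means).** Let $\hat\theta=\hat\theta_{JS}$ and $p\to\infty$, with no assumption on $\theta$. Every subsequence has a further subsequence along which (I) or (II) applies, and in either case $\rho_n-g(r)\xrightarrow{P}0$. This convergence therefore holds along the whole sequence. Since $r^2$ lies between $\frac12\min(p/n,\|\theta\|^2)$ and $\min(p/n,\|\theta\|^2)$,
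$$\rho_n\xrightarrow{P}0\quad\Longleftrightarrow\quad\min(p/n,\|\theta\|^2)\to0 .$$
Along a subsequence in case (I), the inequality $g(t)\ge g(1)\min(t,1)$ gives $\sqrt n\,g(r)\ge g(1)\min(\sqrt m,\sqrt n)\to\infty$. Along one in case (II), $\sqrt n\,\rho_n$ is bounded in probability. Hence
$$\rho_n=O_P(n^{-1/2})\quad\Longleftrightarrow\quad n\theta'\theta=O(1).$$
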